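# Memory in place of inverse-monotonicity: convergence and exact rates for a modified extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Song modified a projection method for inverse-monotone operators by averaging the last two forward steps with nonincreasing weights $\beta_n\in[0,1)$. We study what this memory term contributes. Suppose that a solution exists and that the forward step is only nonexpansive for the Lyapunov function. Then $\sum\beta_n=\infty$ gives weak convergence in their class of Banach spaces, provided that $\beta_n\not\to0$, or the step preserves the constraint set, or the space is Hilbert. The divergence cannot be dropped. For norm-nonexpansive steps and $\sum\beta_n=\infty$ we find the worst-case residual up to a factor $1+o(1)$, both over Hilbert spaces and over all Banach spaces. We also find the Banach space constant for every fixed memory of finite variance whose delays have differences with greatest common divisor one. It contains an arithmetic factor, which is unbounded and depends discontinuously on the weights.

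**Keywords** Modified extragradient method · Nonexpansive mapping · Weak convergence · Asymptotic regularity · Coupling · Numerical semigroup

**Mathematics Subject Classification (2020)** 47H09 · 47J25 · 47J26 · 60G42

## 1 Introduction

Let $X$ be a uniformly smooth and uniformly convex Banach space with duality mapping $J$, let $C\subseteq X$ be nonempty, closed and convex, and let $A\colon X\to X^*$. We look for a point of $C_0=A^{-1}0\cap C$. For $\alpha>0$ put $A_\alpha=J^{-1}(J-\alpha A)$, and let $\Pi_C$ be the generalized projection. Butnariu and Resmerita [5] studied the process

$$x_{n+1}=\Pi_CA_\alpha x_n. \tag{1.1}$$

Li and Song [15] added a memory term:

$$\begin{cases}x_0,x_1\in C,\\ z_n=J^{-1}\big((1-\beta_n)JA_\alpha x_n+\beta_nJA_\alpha x_{n-1}\big),\\ x_{n+1}=\Pi_Cz_n,\quad n=1,2,\dots\end{cases} \tag{1.2}$$

Here and throughout, $\{\beta_n\}\subset[0,1)$ is nonincreasing, with limit $\beta$. Their convergence theorems require $A$ to be inverse-monotone or $A_\alpha$ to be strongly nonexpansive, and they hold equally for $\beta_n\equiv0$. So they leave a natural question: what does the memory term do?

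Our first answer is that it can replace these hypotheses. Theorem 3.1 gives weak convergence when $J$ is weakly sequentially continuous, $C_0\ne\emptyset$, $A_\alpha$ is merely nonexpansive for the Lyapunov function, and $\sum\beta_n=\infty$. If $\beta=0$ and $X$ is not a Hilbert space, we also assume $A_\alpha(C)\subseteq C$; we do not know whether this is needed. For such operators (1.1) can fail, as $A_\alpha=-I$ shows.

Our second answer is quantitative. With $\xi_n=Jz_n$, $\eta_n=JA_\alpha x_{n+1}$ and $S=JA_\alpha\Pi_CJ^{-1}$, the method becomes

$$\xi_n=(1-\beta_n)\eta_{n-1}+\beta_n\eta_{n-2},\qquad \eta_n=S\xi_n,\qquad n\ge1. \tag{1.3}$$

For rates we assume that $S$ is nonexpansive in norm. In a Hilbert space this follows from the nonexpansiveness of $A_\alpha$; in other spaces it is a different hypothesis.

Let $R_n$ be the supremum of $\|\xi_n-S\xi_n\|$ over all nonexpansive self-maps $S$ of closed convex sets $\Omega$ of diameter at most $1$ in Banach spaces, and all initial data $\eta_j\in\Omega$, $j\le0$. Let $R_n^H$ be the supremum over all nonexpansive maps of Hilbert spaces, with initial data within distance $1$ of one fixed point. If $\sum\beta_n=\infty$, we prove that

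$$R_n^H\sim\left(\frac{(1+\beta)^3}{e\sum_{k\le n}\beta_k(1-\beta_k)}\right)^{1/2},\qquad R_n\sim\left(\frac{(1+\beta)^3}{\pi\sum_{k\le n}\min\{\beta_k,1-\beta_k\}}\right)^{1/2}. \tag{1.4}$$

We then allow a longer memory,

$$\xi_n=\sum_{k\ge1}p_k\eta_{n-k},\qquad\eta_n=S\xi_n, \tag{1.5}$$

where $p$ is a probability distribution with mean $\mu$ and finite variance. We assume that the differences of the points of its support have greatest common divisor $1$. The result is

$$R_n\sim\Big(\sum_kp_kh(k)\Big)\sqrt{\frac{2\mu}{\pi\nu n}}. \tag{1.6}$$

Here $\nu$ is the largest value of $\mathbb E(K-K')^2$ when $K$ and $K'$ both have law $p$, and $h$ depends only on the support of $p$. If two consecutive delays occur, then $h(k)=k$. Otherwise the arithmetic of the delays can slow the method by an arbitrarily large factor (Corollary 3.2).

The closest earlier results concern the Krasnosel'skii–Mann iteration with step $\lambda$, which is (1.5) with $p_k=\lambda(1-\lambda)^{k-1}$. Baillon and Bruck [2] proved the bound $(\pi\lambda(1-\lambda)n)^{-1/2}$ after $n$ steps, and Cominetti, Soto and Vaisman [7] extended it to variable steps. Bravo and Cominetti [4] described the worst case by nested transport problems and a Markov chain. This description was extended to general Mann iterations in [3,8], and it is our starting point for $R_n$. The explicit optimal transports in [3,14] require the weight of each operator value to be nonincreasing in time, which excludes memories with gaps. In Hilbert spaces, the factor $1/e$ and the extremal role of rotations were found for the proximal point method by Gu and Yang [11].

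Moving averages were studied by Combettes and Pennanen [6] for firmly quasi-nonexpansive operators, and by Epperlein and Wirth [9] for linear maps. To our knowledge, (1.4) and the general formula (1.6) are new. They describe the methods (1.3) and (1.5) only; anchored methods reach the faster order $1/n$ [8].

## 2 Preliminaries

The Lyapunov function is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and $\Pi_Cz$ is the minimizer of $\phi(\cdot,z)$ on $C$. A map $T\colon C\to X$ is *$\phi$-nonexpansive* if $\phi(Tx,Ty)\le\phi(x,y)$ for all $x,y\in C$. The maps $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We write $N_Cx$ for the normal cone of $C$ at $x$.

**Lemma 2.1** *The following statements hold.*

(a) ([1]) *$Jz-J\Pi_Cz\in N_C\Pi_Cz$, and $\phi(u,\Pi_Cz)+\phi(\Pi_Cz,z)\le\phi(u,z)$ for $u\in C$.*

(b) ([13]) *For bounded sequences, $\phi(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.*

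(c) ([19]) *For each ball of $X^*$ there is a strictly increasing function $\omega$ with $\omega(0)=0$ such that, for $\xi,\eta$ in the ball and $t\in[0,1]$,*
$$\|(1-t)\xi+t\eta\|^2\le(1-t)\|\xi\|^2+t\|\eta\|^2-t(1-t)\omega(\|\xi-\eta\|).$$

(d) ([5]; see [15, Lemma 2.7]) *If $T$ is $\phi$-nonexpansive, $x_n\in C$, $x_n\rightharpoonup u$ and $x_n-Tx_n\to0$, then $Tu=u$.*

Both (1.3) and (1.5) have the form $\xi_n=\sum_{j<n}\pi_n(j)\eta_j$, where each $\pi_n$ is a probability measure. Put $\rho(m,m)=0$, and $\rho(m,n)=1$ if $m\ne n$ and $\min\{m,n\}\le0$. For $m,n\ge1$ define recursively

$$\rho(m,n)=\min\{\mathbb E\rho(U,U') : U\text{ has law }\pi_m,\ U'\text{ has law }\pi_n\}. \tag{2.1}$$

The next lemma is that of [3,4,8], with several initial points allowed. We include their argument.

**Lemma 2.2** *The function $\rho$ is a pseudometric on $\mathbb Z$, and $R_n=\sum_j\pi_n(j)\rho(j,n)$.*

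*Proof* A triangle with distinct vertices, one of them nonpositive, has two sides equal to $1$. For positive vertices, use induction and the triangle inequality for transport distances. Induction also gives $\|\eta_m-\eta_n\|\le\rho(m,n)$ for every $S$ in the definition of $R_n$. This proves the upper bound.

By Kantorovich duality [18, Theorem 5.10], for $m,n\ge1$ there is a function $f_{mn}\colon\mathbb Z\to[0,1]$, $1$-Lipschitz for $\rho$, with $\int f_{mn}\,d(\pi_m-\pi_n)=\rho(m,n)$. Let $\mathcal F$ consist of these functions and the functions $\rho(\cdot,n)$. In $\ell^\infty(\mathcal F)$ put $\eta_j=(f(j))_{f\in\mathcal F}$ and $\xi_n=\sum_j\pi_n(j)\eta_j$. Then $\|\eta_m-\eta_n\|\le\rho(m,n)\le\|\xi_m-\xi_n\|$. Hence

$$(S\xi)_f=\min\Big\{1,\ \inf_{n\ge1}\big(f(n)+\|\xi-\xi_n\|\big)\Big\} \tag{2.2}$$

defines a nonexpansive map into $[0,1]^{\mathcal F}$ with $S\xi_n=\eta_n$. The coordinate $\rho(\cdot,n)$ gives the lower bound. □

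The *walk from $n$* is the Markov chain that starts at $n$ and jumps from $k\ge1$ according to $\pi_k$. Let $N_n$ be the number of steps it takes to reach a nonpositive integer. For (1.5), Chebyshev's inequality gives

$$\mathbb P(|N_n-n/\mu|>\varepsilon n)=O(1/n)\quad\text{for each }\varepsilon>0. \tag{2.3}$$

A *coupled walk* $(U_j,U'_j)$ jumps from each state $(k,k')$ according to a chosen coupling of $\pi_k$ and $\pi_{k'}$. Let $\sigma$ be the first $j$ for which $U_j=U'_j$ or $\min\{U_j,U'_j\}\le0$. After time $\sigma$ we complete the two walks independently. Iterating (2.1) gives

$$\rho(m,n)=\min\mathbb P(U_\sigma\ne U'_\sigma), \tag{2.4}$$

where the minimum is over coupled walks from $(m,n)$.

We need a uniform version of a known tail estimate for quadratic variation. The Tauberian method is that of Liptser and Novikov [17].

**Lemma 2.3** *Let $b,x>0$ and $t_n\to\infty$. For each $n$ consider a nonnegative martingale of finite length, with increments bounded by $b$ and deterministic initial value $x_n\to x$. Let $D_*$ be its final value and $V$ the sum of the conditional variances of its increments. Then*

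$$\limsup_{n\to\infty}\sqrt{t_n}\,\mathbb P(V>t_n)\le x\sqrt{2/\pi}\le\liminf_{n\to\infty}\sqrt{t_n}\,\mathbb P(V>t_n\text{ or }D_*>0).$$

*Proof* Continue the martingale $D_j$ by fair steps $\pm\min\{D_j,b\}$. It converges almost surely, and its limit must be $0$. Let $V_j$ be its accumulated conditional variance. Since $V_\infty\ge V$, with equality when $D_*=0$, it suffices to show that $\sqrt{t_n}\,\mathbb P(V_\infty>t_n)\to x\sqrt{2/\pi}$.

Uniformly over centered variables $Z$ with $|Z|\le b$, we have $\log\mathbb Ee^{-\theta Z}=\frac12\theta^2(1+O(\theta))\mathbb EZ^2$. Fix $\varepsilon\in(0,1)$. For small $\theta>0$, the bounded process $\exp(-\theta D_j-\frac12(1\pm\varepsilon)\theta^2V_j)$ is therefore a supermartingale for the sign $+$ and a submartingale for the sign $-$. Thus

$$\mathbb Ee^{-(1+\varepsilon)\theta^2V_\infty/2}\le e^{-\theta x_n}\le\mathbb Ee^{-(1-\varepsilon)\theta^2V_\infty/2}.$$

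Put $G_n(s)=\sqrt{t_n}\,\mathbb P(V_\infty>st_n)$. For every $\lambda>0$ it follows that

$$\int_0^\infty e^{-\lambda s}G_n(s)\,ds=\frac{\sqrt{t_n}}{\lambda}\big(1-\mathbb Ee^{-\lambda V_\infty/t_n}\big)\to x\sqrt{2/\lambda}.$$

The limit is the Laplace transform of $G(s)=x\sqrt{2/(\pi s)}$. By the continuity theorem [10, XIII.1], the integrals of $G_n$ over bounded intervals converge to those of $G$. Since each $G_n$ is monotone, $G_n(1)\to G(1)$. □

For (1.3) we write $\mu=1+\beta$. The walk jumps from $k$ to $k-1-B_k$, where the $B_k$ are independent Bernoulli variables with means $\beta_k$. Put $w_k=1$ for $k\le0$ and $w_k=1-\beta_kw_{k-1}$ for $k\ge1$. Then $1-\beta_1\le w_k\le1$ and $w_k\to1/\mu$. Define $\psi$ by $\psi(0)=0$ and $\psi(k)-\psi(k-1)=w_k$. Checking the two values of $B_k$ gives

$$\psi(k-1-B_k)-\psi(k)+1=-w_{k-1}(B_k-\beta_k). \tag{2.5}$$

**Lemma 2.4** *Let $b_k\in[0,1]$ and $s_n=\sum_{k\le n}b_k\to\infty$. Let $Z_n$ be the sum of $b_k$ over the positive sites visited by the walk of (1.3) from $n$. Then $\mathbb P(|Z_n-s_n/\mu|>\varepsilon s_n)=O(1/s_n)$ for each $\varepsilon>0$.*

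*Proof* The indicators $I_k$ of the visits satisfy $I_n=1$ and $I_{k-1}=1-B_kI_k$. Hence

$$|\mathbb EI_k-1/\mu|\le\beta_1^{n-k}+\frac{\beta_k-\beta}{1-\beta_1},\qquad|\operatorname{Cov}(I_k,I_l)|\le\beta_1^{|k-l|}.$$

So $\mathbb EZ_n\sim s_n/\mu$ and $\operatorname{Var}Z_n\le2s_n/(1-\beta_1)$. Apply Chebyshev's inequality. □

For the rest of this section let $p$ be as in (1.5), with support $\Lambda$. A *coupling* is a pair $(K,K')$ whose components both have law $p$. By the Hoeffding–Fréchet inequality,

$$\nu=\max\mathbb E(K-K')^2=\int_0^1(Q(s)-Q(1-s))^2\,ds,$$

where $Q$ is the quantile function of $p$.

Let $\Gamma$ be the additive semigroup generated by $0$ and the positive differences of points of $\Lambda$. It contains all large integers, because these differences have greatest common divisor $1$. Call $f\colon\mathbb Z\to\mathbb R$ *admissible* if $f(x)\le|x|$ whenever $|x|\in\Gamma$, and

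$$f(x)\le\frac1r\sum_{i=1}^rf(x+k_i-k_{i-1}) \tag{2.6}$$

for every $x\in\mathbb Z$ and every cycle $k_0,k_1,\dots,k_r=k_0$ in $\Lambda$. We define $h$ as the supremum of all admissible functions.

If $a$ is a positive difference of points of $\Lambda$, an admissible $f$ is convex along $x+a\mathbb Z$. So $f(x)\le ja$ whenever $ja\pm x\in\Gamma$, and $h$ is finite and admissible. The function $|x|$ is admissible too. Therefore, for some constant $c_h$,

$$|x|\le h(x)\le|x|+c_h,\qquad h(x)=|x|\ \text{ if }|x|\in\Gamma. \tag{2.7}$$

The following estimate holds for all couplings at once. It will give the lower bound in (1.6).

**Proposition 2.1** *Let $\delta>0$, $\ell=(\delta+\sqrt{\pi\nu/2})^{-1}$, and*

$$\Phi(s)=\ell\int_0^s\exp\Big(-\frac{(|r|-\delta)_+^2}{2\nu}\Big)dr,\qquad\varphi_t(x)=\Phi\big(h(x)/\sqrt t\big).$$

*There are numbers $\varepsilon_t\to0$ such that, for all large $t$, all $x\in\mathbb Z$ and all couplings,*

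$$\mathbb E\varphi_t(x+K-K')\ge(1-\varepsilon_t/t)\,\varphi_{t+1}(x). \tag{2.8}$$

*Proof* The function $\Phi$ is odd and increasing, $\Phi(\infty)=1$, and $\Phi''$ is bounded and Lipschitz. For $s\ge0$ we have

$$\Phi''(s)\le0,\qquad\nu\Phi''(s)+s\Phi'(s)\ge0,\qquad\ell\min\{s,\delta\}\le\Phi(s)\le\ell s. \tag{2.9}$$

Put $\Delta=K-K'$ and $L=\delta\sqrt t$.

Case (i): $|x|\ge L/8$. For large $t$ we have $h(x)=|x|$. By symmetry assume $x>0$, and put $s=x/\sqrt t$. Since $|\Delta|\le\max\{K,K'\}$,

$$\mathbb E\big[\Delta^2\min\{1,|\Delta|/\sqrt t\}\big]\le2\,\mathbb E\big[K^2\min\{1,K/\sqrt t\}\big]\to0.$$

Also $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le\nu$. By (2.7) and Taylor's formula, uniformly in $x$ and the coupling,

$$\mathbb E\varphi_t(x+\Delta)\ge\mathbb E\Phi(s+\Delta/\sqrt t)\ge\Phi(s)+\frac{\nu\Phi''(s)}{2t}-o(1/t).$$

Concavity and the boundedness of $s\Phi'(s)$ give $\varphi_{t+1}(x)\le\Phi(s)-s\Phi'(s)/(2t)+O(t^{-2})$. Now (2.8) follows from (2.9) and $\varphi_{t+1}(x)\ge\Phi(\delta/16)>0$.

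Case (ii): $|x|<L/8$. We use the classical construction of a potential from cyclic monotonicity. Put $\gamma(k,k')=h(x+k-k')-h(x)$ and $k_*=\min\Lambda$. Let $g(k)$ be the infimum of $\sum_i\gamma(k_i,k_{i-1})$ over all chains in $\Lambda$ from $k_*$ to $k$. By (2.6) every cycle has a nonnegative sum, so $-\gamma(k_*,k)\le g(k)\le\gamma(k,k_*)$. Consequently

$$|g(k)|\le k+c_h,\qquad h(x)+g(k)-g(k')\le h(x+k-k').$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-L/2,L/2]$. Then

$$\chi(h(x)+g(K))-\chi(g(K'))\le\min\{h(x+\Delta),L\}.$$

For large $t$ we have $h(x)+c_h\le L/4$. Since $K$ and $K'$ have the same law,

$$\mathbb E\min\{h(x+\Delta),L\}\ge\mathbb E\big[\chi(h(x)+g(K))-\chi(g(K))\big]\ge h(x)\,\mathbb P(K\le L/4).$$

By (2.9), this gives $\mathbb E\varphi_t(x+\Delta)\ge\mathbb P(K\le L/4)\varphi_{t+1}(x)$. Finally, $\mathbb P(K>L/4)=o(1/t)$ because $\mathbb EK^2<\infty$. □

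## 3 Convergence theorems

Put $c_n=\beta_n(1-\beta_n)$, $\tau_n=\sum_{k\le n}c_k$ and $\delta_n=\beta_n-\beta_{n+1}$. Then $|c_{n+1}-c_n|\le\delta_n$ and $\sum\delta_n\le1$.

**Lemma 3.1** *Let $\sum\beta_n=\infty$, and let $S$ be a nonexpansive map of a Hilbert space with $S0=0$. Consider (1.3) with $\|\eta_{-1}\|,\|\eta_0\|\le1$. Write*

$$u_n=\eta_n-\eta_{n-1},\quad a_n=\|\eta_n\|^2,\quad q_n=\|u_n\|^2,\quad E_n=a_n+\beta_{n+1}a_{n-1},\quad F_n=q_n+\beta_nq_{n-1}.$$

*Then $a_n\le1$ and*

$$E_{n+1}\le E_n-c_{n+1}q_n,\qquad F_{n+1}\le(1+\delta_n)F_n-c_n\|u_n-u_{n-1}\|^2, \tag{3.1}$$

$$\sum_{n\ge1}c_nF_n\le8,\qquad F_n\le8e/\tau_n. \tag{3.2}$$

*Proof* Induction gives $a_n\le1$. By nonexpansiveness,

$$a_{n+1}\le\|(1-\beta_{n+1})\eta_n+\beta_{n+1}\eta_{n-1}\|^2\ \ (n\ge0),\qquad q_{n+1}\le\|(1-\beta_{n+1})u_n+\beta_nu_{n-1}\|^2\ \ (n\ge1).$$

The identity $\|su+tv\|^2=(s+t)(s\|u\|^2+t\|v\|^2)-st\|u-v\|^2$ and the monotonicity of $\{\beta_n\}$ give (3.1). Hence $\sum_{n\ge0}c_{n+1}q_n\le2$. Since $q_n\le4$, also $\sum_{n\ge1}c_nq_n\le6$. This proves the first part of (3.2). The second follows because $F_n\le eF_k$ for $k\le n$. □

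**Theorem 3.1** *Let $X$ be uniformly smooth and uniformly convex, let $A_\alpha$ be $\phi$-nonexpansive on $C$, and let $C_0\ne\emptyset$. Suppose that $\sum\beta_n=\infty$ and that at least one of the following holds:*

(i) *$\beta>0$;*

(ii) *$A_\alpha(C)\subseteq C$;*

(iii) *$X$ is a Hilbert space.*

*Then the sequence (1.2) satisfies $Ax_n\to0$. If $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $C_0$.*

*If instead $\sum\beta_n<\infty$, both conclusions fail for some rotation $A_\alpha$ of $C=X=\mathbb R^2$.*

*Proof* Put $y_n=A_\alpha x_n$. For every $x\in X$,

$$\phi(x,z_n)=(1-\beta_n)\phi(x,y_n)+\beta_n\phi(x,y_{n-1})-\gamma_n, \tag{3.3}$$

where $\gamma_n=(1-\beta_n)\|Jy_n\|^2+\beta_n\|Jy_{n-1}\|^2-\|Jz_n\|^2\ge0$. Fix $u\in C_0$. As in [15], consider $e_n=\phi(u,x_{n+1})+\beta_n\phi(u,x_n)$. Lemma 2.1(a) and (3.3) give

$$e_n+\phi(x_{n+1},z_n)+\gamma_n\le e_{n-1}.$$

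So $\{e_n\}$ converges and all the sequences are bounded. By Lemma 2.1(b) and (c),

$$x_{n+1}-z_n\to0,\qquad\sum_n\beta_n\,\omega(\|Jy_n-Jy_{n-1}\|)<\infty. \tag{3.4}$$

We claim that $y_n-y_{n-1}\to0$. Under (i) this follows from (3.4). Under (iii) it follows from (3.2), applied to $S=A_\alpha\Pi_C$ after translation and scaling.

Assume (ii) and $\beta=0$, and put $d_n=\phi(y_n,y_{n-1})$. Since $y_n\in C$, we have $\phi(x_{n+1},z_n)\le\phi(y_n,z_n)$. As $\beta_n>0$, (3.3) yields $\phi(x_{n+1},y_{n-1})\le d_n$. Using Lemma 2.1(a) and (3.3) again, we obtain a constant $M$ such that

$$d_{n+1}\le\phi(x_{n+1},x_n)\le\phi(x_{n+1},z_{n-1})\le d_n+M\beta_{n-1}. \tag{3.5}$$

Fix $\varepsilon>0$ and let $I=\{n:d_n>\varepsilon\}$. Since $d_n\le2\langle y_n-y_{n-1},Jy_n-Jy_{n-1}\rangle$, (3.4) gives $\sum_{n\in I}\beta_n<\infty$. Hence $\sum_{n\in I}\beta_{n-1}<\infty$, and the complement of $I$ is infinite. For large $n$, let $l\le n$ be the last index outside $I$. By (3.5),

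$$d_n\le\varepsilon+M\beta_{l-1}+M\sum_{j\in I,\ j>l}\beta_{j-1}.$$

Since $l\to\infty$ with $n$, we get $\limsup d_n\le\varepsilon$. Lemma 2.1(b) now proves the claim.

The claim implies $z_n-y_n\to0$. By (3.4), $x_n-y_n\to0$, and so $\alpha Ax_n=Jx_n-Jy_n\to0$. By Lemma 2.1(d), all weak cluster points of $\{x_n\}$ belong to $C_0$.

Since $\{e_n\}$ converges and $\beta<1$, the sequence $\phi(u,x_n)$ converges for each $u\in C_0$. For two weak cluster points $u,u'$, it follows that $\langle u-u',Jx_n\rangle$ converges. If $J$ is weakly sequentially continuous, then $\langle u-u',Ju-Ju'\rangle=0$, and so $u=u'$.

Finally, identify $\mathbb R^2$ with $\mathbb C$. Take $A_\alpha x=e^{i\theta}x$ and $x_0=x_1=e^{-i\theta}$. Induction in (1.3) gives

$$\eta_n=\mathbb Ee^{i\theta N_n}. \tag{3.6}$$

Since $0\le n-N_n\le\sum_kB_k$, we have $|\eta_n-e^{in\theta}|\le\theta\sum_k\beta_k$. If the sum is finite and $\theta>0$ is small, then $|x_n|\ge1/2$ for all $n$. But $A$ is an invertible linear map. □

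**Theorem 3.2** *If $\sum\beta_n=\infty$, then the method (1.3) satisfies $R_n^H\sim\sqrt{\mu^3/(e\tau_n)}$, where $\mu=1+\beta$.*

*Proof* We use the notation of Lemma 3.1. Let $N\to\infty$, and choose $m=m(N)\to\infty$ with $\tau_m=o(\tau_N)$. All error terms below are uniform in $S$ and the initial data. Put

$$\tau=\sum_{k=m}^{N-1}c_k,\qquad\lambda=\frac\tau\mu,\qquad t_n=\frac1\tau\sum_{k=m}^{n-1}c_k.$$

Let $f(t)=(1-t)e^t$ and $g(t)=te^t$, so that $f'=-g$ and $g'=f+2g$. Write $f_n=f(t_n)$, $g_n=g(t_n)$ and $W_n=f_nE_n+\lambda g_nF_n$. Then

$$W_{n+1}-W_n=f_n(E_{n+1}-E_n)+\lambda g_n(F_{n+1}-F_n)+(f_{n+1}-f_n)E_{n+1}+\lambda(g_{n+1}-g_n)F_{n+1}.$$

We sum the four terms over $m\le n<N$. By (3.2), $\lambda g_nF_n$ is bounded. Also $\sum_{n\ge m}\delta_n=o(1)$. So (3.1) bounds the first two sums by

$$-\sum c_nf_nq_n+o(1)\qquad\text{and}\qquad-\lambda\sum c_ng_n\|u_n-u_{n-1}\|^2+o(1).$$

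The sequences $c_nf_n$ and $c_ng_n$ are bounded and have bounded total variation, uniformly in $N$. If $\theta_n$ is either of them, summation by parts gives

$$\sum\theta_n(r_{n+1}-r_n)=O\Big(\max_{m\le n\le N}|r_n|\Big) \tag{3.7}$$

for any sequence $\{r_n\}$. Thus the indices of $a_n/\tau$ and of $q_n$ may be shifted by a fixed amount at a total cost $o(1)$. Moreover,

$$f_{n+1}-f_n=\frac{c_n}{\tau}\big(-g_n+O(1/\tau)\big),\qquad g_{n+1}-g_n=\frac{c_n}{\tau}\big(f_n+2g_n+O(1/\tau)\big).$$

Using (3.2) and $\beta_n\to\beta$, we find that the last two sums equal

$$-\lambda^{-1}\sum c_ng_na_{n-1}+o(1)\qquad\text{and}\qquad\sum c_n(f_n+2g_n)q_n+o(1).$$

Put $G_n=\langle\eta_n,u_n\rangle$, so that $G_n-G_{n-1}=q_n+\langle\eta_{n-1},u_n-u_{n-1}\rangle$. Adding the four estimates gives

$$\begin{aligned}W_N-W_m&\le\sum c_ng_n\big(2q_n-\lambda^{-1}\|\eta_{n-1}\|^2-\lambda\|u_n-u_{n-1}\|^2\big)+o(1)\\&\le2\sum c_ng_n(G_n-G_{n-1})+o(1)=o(1).\end{aligned}$$

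The last step uses (3.7) and $|G_n|\le\sqrt{q_n}$. Now $W_m\le\mu+o(1)$ and $W_N=e\lambda F_N$. Therefore

$$\|\eta_N-\xi_N\|^2=\|u_N+\beta_Nu_{N-1}\|^2\le(1+\beta_N)F_N\le\frac{\mu^3+o(1)}{e\tau_N}.$$

For the lower bound, consider the walk $U_j$ from $n$. By (2.5), $\psi(U_j)+j$, stopped at $N_n$, is a martingale with bounded increments. By Lemma 2.4 with $b_k=w_{k-1}^2c_k$, its total conditional variance divided by $\tau_n/\mu^3$ tends to $1$ in probability.

Put $\theta=\sqrt{\mu^3/\tau_n}$. The martingale central limit theorem [12, Corollary 3.1] shows that $\theta(N_n-\psi(n))$ converges in law to a standard normal variable. By (3.6), the rotation through $\theta$ has residual $|1-e^{i\theta}||\eta_n|\sim\theta e^{-1/2}$. □

**Theorem 3.3** *Let $\sum\beta_n=\infty$, $b_k=\min\{\beta_k,1-\beta_k\}$ and $s_n=\sum_{k\le n}b_k$. Then the method (1.3) satisfies $R_n\sim\sqrt{\mu^3/(\pi s_n)}$, where $\mu=1+\beta$.*

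*Proof* Take a coupled walk from $(n,n-l)$, where $l\in\{1,2\}$. The gap changes by at most $1$ in each step, so $U_j\ge U'_j$ for $j\le\sigma$. By (2.5),

$$D_j=\psi(U_{j\wedge\sigma})-\psi(U'_{j\wedge\sigma})$$

is a nonnegative martingale with increments bounded by $2$, and $D_0\to l/\mu$. Define $D_*$ and $V$ as in Lemma 2.3. Note that $D_*>0$ exactly when $U_\sigma\ne U'_\sigma$.

At the state $(k,k')$ the conditional variance is $\operatorname{Var}(w_{k-1}B-w_{k'-1}B')$, where $B,B'$ are Bernoulli variables with means $\beta_k,\beta_{k'}$. It is largest for the antithetic coupling, in which $\mathbb P(B=B'=1)=(\beta_k+\beta_{k'}-1)_+$. The largest value is

$$(\mu^{-2}+o(1))(b_k+b_{k'})\qquad\text{as }k,k'\to\infty. \tag{3.8}$$

Indeed, for $\beta>0$ it tends to $2\mu^{-2}\min\{\beta,1-\beta\}$. For $\beta=0$ the covariance is eventually $-\beta_k\beta_{k'}=o(\beta_k+\beta_{k'})$.

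Put $t_n=2s_n/\mu^3$ and fix $\varepsilon\in(0,1)$. For each fixed $n_0$, at most $n_0$ steps before $\sigma$ start with $U'_j\le n_0$. So (3.8) and Lemma 2.4, applied to both coordinates, give

$$\mathbb P(V>(1+\varepsilon)t_n)=O(1/s_n)\quad\text{for every coupled walk.} \tag{3.9}$$

Now use the antithetic coupling at every state. If $D_*>0$, then at time $\sigma$ the lower walk has finished, and the upper walk has at most $D_*/(1-\beta_1)$ positive sites left. By Markov's inequality, $\mathbb P(D_*>\varepsilon's_n)=O(1/s_n)$ for each $\varepsilon'>0$. Hence (3.8) and Lemma 2.4 give, for this walk,

$$\mathbb P(D_*>0,\ V\le(1-\varepsilon)t_n)=O(1/s_n). \tag{3.10}$$

Apply the lower estimate of Lemma 2.3 and (3.9) to an optimal walk in (2.4). Apply the upper estimate and (3.10) to the antithetic walk. Letting $\varepsilon\to0$, we get

$$\rho(n,n-l)\sim\frac l\mu\sqrt{\frac2{\pi t_n}}=l\sqrt{\frac\mu{\pi s_n}}.$$

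By Lemma 2.2, $R_n=(1-\beta_n)\rho(n,n-1)+\beta_n\rho(n,n-2)$, and the theorem follows. □

**Corollary 3.1** *Let $\{x_n\}$ be given by (1.2) with $\sum\beta_n=\infty$, and put $r_n=\alpha\operatorname{dist}(0,Ax_{n+1}+N_Cx_{n+1})$.*

(a) *If $X$ is a Hilbert space, $A_\alpha$ is nonexpansive on $C$, and $x_0,x_1$ lie within distance $d$ of one point of $C_0$, then $r_n\le(1+o(1))\,d\sqrt{\mu^3/(e\tau_n)}$.*

(b) *If $S$ is a norm-nonexpansive self-map of a closed convex set of diameter $d$ containing $\eta_{-1},\eta_0$, then $r_n\le(1+o(1))\,d\sqrt{\mu^3/(\pi s_n)}$.*

*Both worst-case bounds are asymptotically sharp, even over finite-dimensional uniformly smooth and uniformly convex spaces with $C=X$. Among constant weights, the asymptotically best choice is $\beta=2-\sqrt3$ in (a) and $\beta=1/2$ in (b).*

*Proof* We have $\xi_n-\eta_n=Jz_n-Jx_{n+1}+\alpha Ax_{n+1}$. So $r_n\le\|\xi_n-\eta_n\|$ by Lemma 2.1(a), with equality if $C=X$. The bounds follow from Theorems 3.2 and 3.3, and the rotations show that (a) is sharp.

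For (b), fix $n$. The construction in Lemma 2.2 then needs only finitely many coordinates. Add two coordinates on which all its points vanish, and call the two new unit vectors $\xi_{-1},\xi_0$. Formula (2.2), taken over the indices $-1,\dots,n$, gives a map $S\colon\mathbb R^m\to[0,1]^m$, nonexpansive for the maximum norm, with $S\xi_j=\eta_j$ for these indices.

The map $S_q=m^{-1/q}S$ is nonexpansive on $\ell_q^m$, and its range lies in a cube of diameter $1$. Take $X^*=\ell_q^m$, $C=X$, $\alpha A=(I-S_q)J$, $Jx_0=\xi_{-1}$ and $Jx_1=\xi_0$. As $q\to\infty$, the residual $r_n$ tends to $R_n$.

The last assertion follows by minimizing $(1+\beta)^3/(\beta(1-\beta))$ and $(1+\beta)^3/\min\{\beta,1-\beta\}$. □

We turn to longer memories.

**Theorem 3.4** *Let $p$ have mean $\mu$ and finite variance, and let the differences of the points of its support have greatest common divisor $1$. Put $\kappa=\sqrt{2\mu/(\pi\nu)}$. Then the method (1.5) satisfies*

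$$\lim_{n\to\infty}\sqrt n\,\rho(n+x,n)=\kappa h(x)\quad(x\in\mathbb Z),\qquad\lim_{n\to\infty}\sqrt n\,R_n=\kappa\sum_kp_kh(k).$$

*Proof* For a coupled walk from $(n+x,n)$ put $D_j=U_{j\wedge\sigma}-U'_{j\wedge\sigma}$. Conditionally on the past, each increment has the form $K-K'$ for some coupling. After time $\sigma$ this coupling is $K=K'$.

*The lower bound.* Take an optimal walk, fix $\varepsilon>0$, and put $N=\lceil(1/\mu+\varepsilon)n\rceil$ and $m=\lceil\varepsilon n\rceil$. We have $\varphi_m\le1$ and $\varphi_m(0)=0$. Applying Proposition 2.1 $N$ times gives

$$\mathbb P(D_N\ne0)\ge\mathbb E\varphi_m(D_N)\ge\varphi_{m+N}(x)\prod_{t=m}^{m+N-1}(1-\varepsilon_t/t)=(1-o(1))\frac{\ell h(x)}{\sqrt{m+N}}.$$

By (2.3), $\mathbb P(\sigma>N)=O(1/n)$. Using (2.4) and letting $\varepsilon,\delta\to0$, we obtain $\liminf\sqrt n\,\rho(n+x,n)\ge\kappa h(x)$.

*The upper bound on $\Gamma$.* Put $f(x)=\kappa^{-1}\limsup\sqrt n\,\rho(n+x,n)$. Let $x\in\Gamma\setminus\{0\}$ and $0<\nu'<\nu$. The coupling $(Q(s),Q(1-s))$, with $s$ uniform on $(0,1)$, is exchangeable. So it remains a coupling if we replace $K'$ by $K$ whenever $|K-K'|>M$. Choose $M$ so that the modified coupling has $\mathbb E(K-K')^2>\nu'$. Then choose $M'>M$ so that $\Gamma$ contains all integers $\ge M'-M$.

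Use the modified coupling when $D_j\ge M'$. When $D_j\in\Gamma$ and $0<D_j<M'$, choose $k>k'$ in $\Lambda$, depending only on $D_j$, with $D_j-(k-k')\in\Gamma$. Put mass $\min\{p_k,p_{k'}\}$ on each of $(k,k')$ and $(k',k)$, and put the remaining mass on the diagonal. This is a variant of Mineka's coupling [16]. The resulting $D_j$ is a $\Gamma$-valued martingale with bounded increments.

From any state with $0<D_j<M'$, the walk stops within $M'$ steps with probability bounded away from zero. Hence the number of steps before $\sigma$ taken from such states has bounded expectation. It exceeds $\varepsilon n$ with probability $O(1/n)$. On $\{D_*>0\}$, one of the two walks has finished at time $\sigma$. So (2.3) gives

$$\mathbb P\big(D_*>0,\ V\le\nu'(1/\mu-2\varepsilon)n\big)=O(1/n).$$

Apply Lemma 2.3, and let $\varepsilon\to0$ and $\nu'\to\nu$. This gives $f(x)\le x$. By symmetry, $f(x)\le|x|$ whenever $|x|\in\Gamma$. Every integer is a difference of two elements of $\Gamma$, so the triangle inequality shows that $f$ is finite on $\mathbb Z$.

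*The upper bound outside $\Gamma$.* Let $k_0,\dots,k_r=k_0$ be a cycle in $\Lambda$, and let $0<r\theta\le\min_ip_{k_i}$. Form a coupling by adding mass $\theta$ at $(k_i,k_{i-1})$ for each $i$ and putting the remaining mass on the diagonal. By (2.1),

$$\rho(n+x,n)\le\mathbb E\rho(n+x-K',n-K).$$

For each fixed $y$, we have $\sqrt n\,\rho(n-k+y,n-k)=O(\sqrt k)$ uniformly in $n$. This follows from $f(y)<\infty$ if $k\le n/2$, and from $\rho\le1$ otherwise. The reverse Fatou lemma therefore gives

$$f(x)\le(1-r\theta)f(x)+\theta\sum_{i=1}^rf(x+k_i-k_{i-1}).$$

Thus $f$ is admissible, and $f\le h$. This proves the first limit.

Finally, the triangle inequality and $f(1)<\infty$ give $\sqrt n\,\rho(n-k,n)=O(k)$ uniformly for $k\le n/2$. For $k>n/2$ the same bound follows from $\rho\le1$. Lemma 2.2 and dominated convergence give the second limit. □

The arithmetic hypothesis loses nothing. If $\gcd\Lambda>1$, then (1.5) splits into interlaced schemes with smaller delays. If $\gcd\Lambda=1$ but the hypothesis fails, walks from $n$ and $n-k$, with $k\in\Lambda$, cannot meet, and $R_n=1$ for all $n$.

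As a check, $p_k=2^{-k}$ gives $\mu=2$, $\nu=6$ and $\frac12\sqrt n\,R_n\to\sqrt{2/(3\pi)}$. This agrees with the computation reported in [4, Sect. 5].

For geometric weights, the Baillon–Bruck bound can be written as $\sqrt{\mu^3/(\pi n\operatorname{Var}K)}$. The last corollary shows how far this form extends, and how much a longer memory can gain.

**Corollary 3.2** *For $p$ as in Theorem 3.4, put $\Theta(p)=\lim R_n\sqrt{\pi n\operatorname{Var}K/\mu^3}$.*

(a) *If $\Lambda$ contains two consecutive integers, then $1/\sqrt2\le\Theta(p)\le1$.*

(b) *$\Theta$ is unbounded over distributions with three delays. On the distributions supported in $\{1,\dots,6\}$, it is discontinuous at every $p$ with $\Lambda=\{1,3,6\}$.*

(c) *For $m\ge2$, the infimum of $\lim\sqrt n\,R_n$ over those $p$ with $\Lambda\subseteq\{1,\dots,m\}$ is $\sqrt{27/(4\pi(m-1))}$.*

*Proof* Put $H=\sum_kp_kh(k)\ge\mu$. Theorem 3.4 gives $\Theta(p)=(H/\mu)\sqrt{2\operatorname{Var}K/\nu}$. Moreover $2\operatorname{Var}K\le\nu\le4\operatorname{Var}K$. In case (a), $\Gamma$ contains all nonnegative integers, so $H=\mu$.

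For (b), take $\Lambda=\{1,a+1,2a+2\}$ with $a\ge3$. The function equal to $a-1$ at $\pm1$ and to $|x|$ elsewhere is admissible. Indeed, at $\pm1$ every term in (2.6) is at least $a-1$, and at other points Jensen's inequality applies. So $h(1)\ge a-1$, while $H/\mu\to h(1)$ as $p_1\to1$.

For $\Lambda=\{1,3,6\}$ we have $\Gamma=\{0,2,3,\dots\}$ and $h(1)\le\frac12(h(4)+h(-2))=3$. The function equal to $3$ at $\pm1$ and to $|x|$ elsewhere satisfies (2.6). It suffices to check the five simple cycles at $x=1$, whose averages are $3,3,5,\frac{11}3,\frac{11}3$. Hence $H=\mu+2p_1$. Moving any small positive mass to the delay $2$ makes $H$ equal to the mean, whereas $\mu$, $\nu$ and $\operatorname{Var}K$ vary continuously.

For (c), the inequality $(K-K')^2\le(m-1)(K+K'-2)$ gives $\nu\le2(m-1)(\mu-1)$. Therefore

$$\lim nR_n^2\ge\frac{\mu^3}{\pi(m-1)(\mu-1)}\ge\frac{27}{4\pi(m-1)}.$$

The distribution with $p_m=1/(2(m-1))$ and $p_1=1-p_m$ has $\mu=3/2$ and $\nu=m-1$. Moving a mass that tends to zero from the delay $1$ to the delay $2$ gives $H=\mu$ and approaches this bound. □

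## References

1. Alber, Ya.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Marcel Dekker, New York (1996)
2. Baillon, J.-B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 51–81. Marcel Dekker, New York (1996)
3. Bravo, M., Champion, T., Cominetti, R.: Universal bounds for fixed point iterations via optimal transport metrics. Appl. Set-Valued Anal. Optim. **4**, 293–310 (2022)
4. Bravo, M., Cominetti, R.: Sharp convergence rates for averaged nonexpansive maps. Israel J. Math. **227**, 163–188 (2018)
5. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal., Art. ID 84919 (2006)
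6. Combettes, P.L., Pennanen, T.: Generalized Mann iterates for constructing fixed points in Hilbert spaces. J. Math. Anal. Appl. **275**, 521–536 (2002)
7. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
8. Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
9. Epperlein, J., Wirth, F.: Moving-average iteration of linear maps. arXiv:2609.21442 (2026)
10. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley, New York (1971)
11. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
12. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic Press, New York (1980)
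13. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2003)
14. Lee, J., Woo, S., Ryu, E.K.: M-duality in fixed-point problems for general normed spaces. arXiv:2609.08151 (2026)
15. Li, L., Song, W.: A modified extragradient method for inverse-monotone operators in Banach spaces. J. Glob. Optim. **44**, 609–629 (2009)
16. Lindvall, T.: Lectures on the Coupling Method. Wiley, New York (1992)
17. Liptser, R., Novikov, A.: Tail distributions of supremum and quadratic variation of local martingales. In: From Stochastic Calculus to Mathematical Finance, pp. 421–432. Springer, Berlin (2006)
18. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
19. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
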